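# Smyth's Program Reduces to a Finite Conditional Gauss Variational Problem with Positive Probability

Claude

*Autonomous unpublished manuscript*

## §1. Introduction

Let $K=[a_0,a_1]$ be a real interval of length greater than $4$, and let $\mathcal P$ be the set of probability measures on $K$. Put

$$\langle f,\mu\rangle=\int f\,d\mu,\qquad U^\mu(z)=\int\log|z-y|\,d\mu(y),\qquad (\mu,\nu)=-\langle U^\mu,\nu\rangle .$$

Thus $(\mu,\nu)$ is the mutual energy for the logarithmic kernel. Let $\mathcal Q$ be the set of nonconstant irreducible polynomials in $\mathbb Z[x]$ with positive leading coefficient, and write $m_Q(\mu)=\langle\log|Q|,\mu\rangle/\deg Q$. For $g\in C(K)$, Smyth's program is the following.

(I) Determine $M(g)=\inf\{\langle g,\mu\rangle;\ \mu\in S\}$, where

$$S=\{\mu\in\mathcal P;\ m_Q(\mu)\ge0\text{ for all }Q\in\mathcal Q\}.$$

For an algebraic integer $\alpha$ with all its conjugates in $K$, let $\bar g(\alpha)$ be the mean of $g$ over the conjugates. A. Smith [14, Theorem 1.5] proved that $S$ is exactly the set of weak limits of the uniform distributions on the conjugates of distinct such $\alpha$. Hence $M(g)$ is the lower limit of the numbers $\bar g(\alpha)$. The choice $g(x)=x$, $a_0=0$ is the Schur–Siegel–Smyth trace problem on a bounded interval.

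Every $\mu\in S$ satisfies $(\mu,\mu)\le0$, by Smith's theorem and the upper semicontinuity of $U^\mu$. So each finite set $A\subset\mathcal Q$ gives a relaxation of (I).

(II) Determine $M_A(g)=\inf\{\langle g,\mu\rangle;\ \mu\in S_A\}$, where

$$S_A=\{\mu\in\mathcal P;\ (\mu,\mu)\le0,\ m_Q(\mu)\ge0\text{ for }Q\in A\}.$$

When the energy condition has a positive multiplier, (II) is a conditional Gauss variational problem of the kind studied by M. Ohtsuka [8] and M. Yamasaki [16]: a Gauss integral is minimized under finitely many linear conditions. We consider two questions.

(i) Does the optimal measure for (II) satisfy all but finitely many of the conditions of (I)?

(ii) Is $M(g)=M_A(g)$ for some finite $A$?

C. J. Smyth [15] bounded $M(g)$ by semi-infinite linear programs which keep finitely many of the conditions. B. J. Orloski, N. T. Sardari and A. Smith [10] added the energy condition and solved (II) for the trace. Orloski and Sardari [9] constructed a dense family in $S$ whose membership can be checked with finitely many polynomials, in response to Sarnak's question of how to describe $S$. J. I. Burgos Gil, R. Menares, B. Qu and M. Sombra [1] proved strong duality and computability for the corresponding program for heights. These results approximate the program by finite ones. We know of no earlier theorem showing that the approximation terminates for a set of $g$ of positive measure.

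Throughout, $\mathbf P$ is any Borel probability measure on $C^2(K)$ whose null sets are preserved by translation by functions in $C^\infty(K)$. By the Cameron–Martin theorem, an example is the law of $\sum X_n(1+n)^{-6}T_n$, where the $T_n$ are the Chebyshev polynomials of $K$, of maximum norm one, and the $X_n$ are independent standard normal variables. We prove the following.

**(A)** *For $\mathbf P$-almost every $g$ and every finite $A$, the answer to* (i) *is affirmative* (Theorem 1).

**(B)** *Every nonempty open subset of $C(K)$ contains a set of positive $\mathbf P$-measure on which the answer to* (ii) *is affirmative. For these $g$, only finitely many $\alpha$ satisfy $\bar g(\alpha)\le M(g)$* (Theorem 2 and its corollary).

We do not prove (ii) for almost every $g$, and we prove nothing about the particular function $g(x)=x$.

The idea is geometric. A finite-dimensional slice of the set of measures of zero energy is a sphere, and each polynomial removes a cap from it. Since resultants are nonzero integers, the caps overlap very little. In high dimension such a family of caps covers an exponentially small part of the sphere. No count of the polynomials of large degree is needed.

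The arithmetic inequalities are collected in §2, and the packing estimate is proved in §3. Multipliers for (II) are discussed in §4, and (A) is proved in §5. In §6 we construct a measure which satisfies all but a fixed finite set of the conditions with a uniform margin. We deduce (B) in §7.

## §2. Energy inequalities for integer polynomials

A *charge* is a compactly supported signed measure in $\mathbb C$ whose variation has finite energy. It is *neutral* if its total mass is zero. On neutral charges $(\ ,\ )$ is an inner product, with $\|\sigma\|^2=(2\pi)^{-1}\int_{\mathbb C}|\nabla U^\sigma|^2$. Hence

$$|\langle\chi,\sigma\rangle|^2\le\frac{\|\sigma\|^2}{2\pi}\int_{\mathbb C}|\nabla\chi|^2\tag{1}$$

for Lipschitz functions $\chi$ with compact support. If $X$ is a finite-dimensional space of neutral charges and $\nu$ is any charge, we define $\Pi\nu\in X$ by $(\Pi\nu,\sigma)=(\nu,\sigma)$ for all $\sigma\in X$. We write $L_J$ for normalized Lebesgue measure on an interval $J$, and $B(z,r)$ for a disc.

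Let $P\in\mathbb Z[x]$ have degree $n\ge1$ and leading coefficient $p_0$. Put $\ell_P=n^{-1}\log|p_0|$, and let $\delta_P$ be the uniform distribution on its zeros. Then $m_P(\mu)=\ell_P+\langle U^\mu,\delta_P\rangle$. Let $\delta_P^\eta$ be obtained by spreading each zero uniformly over the circle of radius $\eta$ about it. For a charge $\mu$ of mass one, put

$$m_P^\eta(\mu)=\ell_P-(\delta_P^\eta,\mu),\qquad u_P=\delta_P^\eta-\mu .$$

Suppose that $\mu\in\mathcal P$ satisfies

$$\mu(B(z,r))\le e^\Lambda\sqrt r\qquad(z\in\mathbb C,\ r>0)\tag{2}$$

with some $\Lambda\ge1$. Jensen's formula then gives

$$m_P(\mu)\le m_P^\eta(\mu)\le m_P(\mu)+2e^\Lambda\sqrt\eta .\tag{3}$$

Moreover $U^\mu$ is continuous and $U^\mu(z)\ge\log^+|z|-C$. So an upper bound for $m_P(\mu)$ bounds the Mahler measure of $P$, and we have the following.

(N) The polynomials with $\deg P\le n$ and $m_P(\mu)\le C_0$ lie in a set of at most $e^{Cn^2}$ elements. Here $C$ depends only on $K,\Lambda,C_0$, and the set depends only on these and $n$.

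The next lemma is a form of Mumford's gap principle [7], with the regularization of Favre and Rivera-Letelier [3].

LEMMA 1. *Let $\mu$ be a charge of mass one. If $P$ and $Q$ have no common zero, then*

$$(u_P,u_Q)\le m_P^\eta(\mu)+m_Q^\eta(\mu)+(\mu,\mu).$$

*If $P$ has no multiple zero, then*

$$\|u_P\|^2\le2m_P^\eta(\mu)+(\mu,\mu)+\frac{\log(1/\eta)}{\deg P}.$$

PROOF. Averaging $\log|z-w|$ over circles does not decrease it. The resultant is a nonzero integer, so $(\delta_P^\eta,\delta_Q^\eta)\le\ell_P+\ell_Q$. The discriminant is a nonzero integer and each circle has energy $\log(1/\eta)$, so $(\delta_P^\eta,\delta_P^\eta)\le2\ell_P+\log(1/\eta)/\deg P$. Now expand the inner products. ∎

We deduce a quantitative form of Zhang's inequality [17].

LEMMA 2. *Let $\mu\in\mathcal P$ satisfy* (2), *and let $0<\delta\le1$. The degrees of all $Q\in\mathcal Q$ with $m_Q(\mu)\le-(\mu,\mu)/2-\delta$ have sum at most $2(\Lambda+\log(4/\delta))/\delta$.*

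PROOF. Let $P$ be a product of distinct such polynomials, and choose $\eta$ with $4e^\Lambda\sqrt\eta=\delta$. Lemma 1 and (3) give $0\le-\delta+\log(1/\eta)/\deg P$. ∎

In the rest of this section and in §3, $N$ is an integer larger than a suitable absolute constant, $J\subset K$ is an interval, and

$$e^{-N}\le\eta\le|J|/(8N).\tag{4}$$

LEMMA 3. *Let $\mu$ be a charge on $K$ of mass one, with $(\mu,\mu)=0$ and $\mu\ge L_J/N$ on $J$. Then at most $N^7$ polynomials $Q\in\mathcal Q$ of degree at most $N$ satisfy $m_Q^\eta(\mu)\le2N^{-8}$.*

PROOF. Divide $J$ into $N+1$ equal intervals, and take the open discs having them as diameters. For each $Q$, one of these discs contains no zero of $Q$.

Suppose that $n$ of the polynomials have no zero in the same disc, and let $\bar u$ be the mean of their $u_Q$. Take $\chi\ge0$ supported in the concentric disc of half the radius, equal to $1$ on that of a quarter of the radius, and with Dirichlet integral bounded by an absolute constant. By (4),

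$$-\langle\chi,\bar u\rangle=\langle\chi,\mu\rangle\ge N^{-2}/8 .$$

Hence (1) and Lemma 1 give $C^{-1}N^{-4}\le\|\bar u\|^2\le4N^{-8}+N/n$. Thus $n\le C'N^5$, and we sum over the discs. ∎

## §3. A packing estimate

We need a bound for spherical codes of the type due to Sidelnikov [13] and to Kabatiansky and Levenshtein [5]. In our version the vectors may have large components outside the finite-dimensional space.

LEMMA 4. *Let $0<\varepsilon\le1/40$, and let $\Pi$ be an orthogonal projection of rank $k$ in a real inner product space. Suppose that $v_1,\dots,v_n$ satisfy $\|\Pi v_i\|=1$, $\|v_i\|^2\le L$ and $(v_i,v_j)\le\varepsilon$ for $i\ne j$. Then*

$$n\le L\varepsilon^{-3}\exp\bigl(3072\,k\varepsilon^2\log(1/\varepsilon)\bigr).$$

PROOF. Put $t_{ij}=(\Pi v_i,\Pi v_j)$, and let $E$ denote the mean over all $n^2$ pairs $(i,j)$. By Schur's product theorem, $E[t^q]\ge0$ for every integer $q\ge0$. Put

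$$l=\lceil1536\,\varepsilon^2k\rceil\le k,\qquad p=2l,\qquad a=4\varepsilon,\qquad\tau=E[t^p]^{1/p}.$$

The matrix $(t_{ij}^l)$ has trace $n$ and rank at most $\binom{k+l-1}{l}\le(6k/l)^l$. Comparing its trace with its Hilbert–Schmidt norm, we obtain $\tau\ge(l/6k)^{1/2}\ge4a$.

The matrix $H_{ij}=(t_{ij}+a)^p$ is positive semidefinite and has nonnegative entries. We have

$$E[H]=\sum_{q=0}^p\binom pq a^{p-q}E[t^q].$$

Since $E[t^q]\le\tau^q$, the terms with $q\le l$ add up to at most $2^p(a\tau)^l\le\tau^p$, which is the term with $q=p$. So the terms with $q>l$ make up at least half of $E[H]$. For these $q$ we have $\binom p{q-1}\ge\binom pq$. Therefore

$$E[Ht]=\sum_{q=1}^{p+1}\binom p{q-1}a^{p-q+1}E[t^q]\ge\frac a2E[H]=2\varepsilon E[H].$$

The matrix $((v_i,v_j)-t_{ij})$ is also positive semidefinite. Schur's theorem thus gives

$$E[Ht]\le E[H_{ij}(v_i,v_j)]\le\varepsilon E[H]+L(1+a)^p/n .$$

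As $E[H]\ge\tau^p\ge(4a)^p$, we conclude that $n\le L\varepsilon^{-1-p}$. Finally $p\le3072\,\varepsilon^2k+2$. ∎

Let $X$ be a space of neutral charges on $K$ of dimension $k\ge4$. Let $\nu$ be a charge on $K$ of mass one, orthogonal to $X$, with $(\nu,\nu)=-R^2<0$. All elements of the sphere

$$\Sigma=\{\nu+\xi;\ \xi\in X,\ \|\xi\|=R\}$$

have zero energy. We denote surface measure on $\Sigma$ by $|\cdot|$, and put

$$C_Q=\{\mu\in\Sigma;\ m_Q^\eta(\mu)\le N^{-10}\}.$$

With $a_Q=\Pi\delta_Q^\eta$ we have $m_Q^\eta(\nu+\xi)=m_Q^\eta(\nu)-(a_Q,\xi)$ and $\Pi u_Q=a_Q-\xi$. In particular, a nonempty $C_Q$ is a spherical cap. Let $\theta_Q$ be its angular radius.

PROPOSITION 1. *Let $1/N\le\kappa\le1$. Let $\mathcal Q'\subset\mathcal Q$ consist of polynomials of degree at most $N$ with $C_Q\ne\emptyset$ and $\cos\theta_Q\ge\kappa$. Let $\Sigma'\subset\Sigma$ be a measurable set containing the concentric caps of radii $2\theta_Q$ for $Q\in\mathcal Q'$. Assume that $\mu\ge L_J/N$ on $J$ for every $\mu\in\Sigma'$. Then*

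$$\Bigl|\bigcup_{Q\in\mathcal Q'}C_Q\Bigr|\le N^{20}\exp\Bigl(-\frac{c_1\kappa^2k}{\log N}\Bigr)|\Sigma'|,$$

*where $c_1>0$ is an absolute constant.*

PROOF. Put $\varepsilon=10^{-6}\kappa/\log N\ge8N^{-2}$ and $c_1=10^{-6}/128$. We may assume that $\exp(k\varepsilon\kappa/64)\ge2$, since otherwise the assertion is trivial. We may also discard the caps with $\theta_Q=0$.

Fix $Q$. Write $\theta=\theta_Q$ and $\Delta=(\varepsilon/8)\sin\theta$, and let $\varphi$ be the angle between $\xi$ and $a_Q$. Let $Z_Q\subset\Sigma'$ be the zone $\theta\le\varphi\le\theta+\Delta$. Note that $\theta+\Delta\le\pi/2$. For $0<\varphi\le\theta$,

$$\frac{\sin(\varphi+\Delta)}{\sin\varphi}\ge\cos\Delta+\cot\theta\,\sin\Delta\ge1+\frac{\varepsilon\kappa}{16}.$$

The distribution of $\varphi$ has density proportional to $\sin^{k-2}\varphi$. Hence

$$|Z_Q|\ge\tfrac12\exp(k\varepsilon\kappa/64)\,|C_Q|.\tag{5}$$

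Put $r_Q^2=\|a_Q\|R\sin^2\theta$. On $Z_Q$ we have

$$m_Q^\eta=N^{-10}+\|a_Q\|R(\cos\theta-\cos\varphi)\le N^{-10}+\varepsilon r_Q^2/4,$$

$$\|\Pi u_Q\|\ge\max(\|a_Q\|,R)\sin\varphi\ge r_Q .$$

We now count the zones which contain a given $\mu\in\Sigma'$. By Lemma 3, at most $N^7$ of them have $r_Q^2\le N^{-8}$. For the others, $m_Q^\eta(\mu)\le(3\varepsilon/8)\|\Pi u_Q\|^2$, and Lemma 1 gives $\|u_Q\|^2\le2N$.

Divide these into $O(\log N)$ classes, in each of which $\|\Pi u_Q\|$ varies by a factor of at most $2$. In one class, the vectors $u_Q/\|\Pi u_Q\|$ have squared norms at most $2N^9$. By Lemma 1, their mutual inner products are at most $(3\varepsilon/8)(5/2)<\varepsilon$. Moreover $3072\,\varepsilon^2\log(1/\varepsilon)\le\varepsilon\kappa/128$. Lemma 4 therefore shows that $\mu$ lies in at most $N^{16}\exp(k\varepsilon\kappa/128)$ zones in all. Summing (5) over $Q$ gives the assertion. ∎

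## §4. Multipliers for the finite problems

Fix a finite set $A\subset\mathcal Q$. Sums over $Q$ in this section run over $A$, and terms with coefficient zero are omitted. Let $\omega$ be the equilibrium measure of $K$, and put $\gamma=\log((a_1-a_0)/4)>0$. Then $(\omega,\omega)=-\gamma$, and $m_Q(\omega)\ge\gamma$ for every $Q\in\mathcal Q$.

Part (c) of the following lemma is the formula of Deift, Kriecherbauer and McLaughlin [2].

LEMMA 5. *Let $g\in C^2(K)$, $s>0$ and $c_Q\ge0$. Put $f=(g-\sum c_Q\log|Q|)/s$ and $T=s+\sum c_Q\deg Q$. Let $\mu$ minimize $(\mu,\mu)+2\langle f,\mu\rangle$ on $\mathcal P$.*

(a) *For some constant $\lambda$,*

$$V:=\lambda+sU^\mu+\sum c_Q\log|Q|\le g\ \text{ on }K,\quad\text{with equality on }\operatorname{supp}\mu .\tag{6}$$

(b) *We have $\mu(B(z,r))\le C(\|g\|_{C^2}+T)s^{-1}\sqrt r$, where $C$ depends only on $K$.*

(c) *Put $p(x)=(a_1-x)(x-a_0)$, and let $F\in C^1(K)$ agree with $pf'$ on $\operatorname{supp}\mu$. Then $\mu$ has the density*

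$$\psi=\frac{\sqrt{\max\{p(1+2W)-F^2,\,0\}}}{\pi p},\qquad W(x)=\int\frac{F(x)-F(y)}{x-y}\,d\mu(y),$$

*which is continuous in the interior of $K$.*

PROOF. By the Frostman conditions [11, Theorem I.1.3], there is $\lambda$ such that $V\le g$ quasi-everywhere on $K$ and $V\ge g$ on $\operatorname{supp}\mu$. In particular, $f$ is of class $C^2$ near $\operatorname{supp}\mu$.

Let $\tilde g$ be the bounded harmonic extension of $g$ to $\mathbb C\setminus K$, plus $T$ times the Green function with pole at infinity. The Joukowski map shows that $\tilde g$ is Hölder continuous of order $1/2$ on bounded sets, with constant $C(\|g\|_{C^2}+T)$. The maximum principle gives $V\le\tilde g$ off $K$, and hence everywhere by subharmonicity. This proves (a). For $x\in\operatorname{supp}\mu$ and $r\le1$, Jensen's formula on $B(x,2r)$ gives

$$s\,\mu(B(x,r))\log2\le\sup_{B(x,2r)}\tilde g-\tilde g(x),$$

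and (b) follows.

For nonreal $z$, deform $\mu$ along the real and imaginary parts of the vector field $p(y)/(z-y)$. With $G(z)=\int(z-y)^{-1}d\mu(y)$, the vanishing of the first variation reads

$$p(z)G(z)^2+1=2\int\frac{F(y)}{z-y}\,d\mu(y)=2F(x)G(z)+2\int\frac{F(y)-F(x)}{z-y}\,d\mu(y),$$

where $x=\operatorname{Re}z\in K$. The last integral is bounded, and it tends to $-W(x)$ as $\operatorname{Im}z\to0$. So $G$ is bounded near interior points of $K$, and its boundary values satisfy $pG^2-2FG+1+2W=0$. Stieltjes inversion gives (c). ∎

DEFINITION 1. A triple $(\mu,s,c)$ is a *certified solution* for $g$ and $A$ if $\mu\in S_A$, $(\mu,\mu)=0$, $s>0$, $c_Q\ge0$ and $c_Qm_Q(\mu)=0$ for $Q\in A$, and (6) holds for some $\lambda$.

LEMMA 6. *Let $(\mu,s,c)$ be a certified solution for $g$.*

(a) *We have $\lambda=M_A(g)$, and $\langle g,\mu'\rangle\ge\lambda+\frac s2\|\mu'-\mu\|^2$ for all $\mu'\in S_A$. In particular, $\mu$ is the only optimal measure for* (II).

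(b) *Let $\sigma$ be a neutral charge with smooth density, carried by $\operatorname{supp}\mu$, such that $\langle\log|Q|,\sigma\rangle=0$ for $Q\in A$. Then $\langle g,\sigma\rangle=-s(\mu,\sigma)$. If $\mu+\sigma$ is nonnegative and has zero energy, then $(\mu+\sigma,s,c)$ is a certified solution for $g+sU^\sigma$.*

PROOF. For (a), integrate (6) against $\mu$ and $\mu'$, and use $\|\mu'-\mu\|^2\le-2(\mu,\mu')$. For (b), integrate (6) against $\sigma$, and observe that the substitution leaves $g-V$ unchanged. ∎

Problem (II) always has an optimal measure $\mu$, by weak compactness. The measure $\omega$ satisfies all its conditions strictly. So the multiplier theorem for convex programs [6, §8.3] gives $s\ge0$ and $c_Q\ge0$ such that

$$\Bigl\langle g-\sum c_Q\log|Q|,\mu'\Bigr\rangle+\frac s2(\mu',\mu')\ge M_A(g)\tag{7}$$

for all $\mu'\in\mathcal P$ of finite energy. (One first takes $\mu'$ with every $m_Q(\mu')$ finite, and then approximates.)

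Taking $\mu'=\mu$, we find $s(\mu,\mu)=0$ and $c_Qm_Q(\mu)=0$. Taking $\mu'=\omega$, we find

$$\gamma\Bigl(\frac s2+\sum c_Q\deg Q\Bigr)\le2\max|g|.\tag{8}$$

If $g\in C^2(K)$ and $s>0$, then $(\mu,s,c)$ is a certified solution, by Lemma 5.

We test sets of functions by random translations, as in the theory of prevalence [4]. Let $\Pi_0$ be a Borel probability measure on $C^2(K)$ carried by $C^\infty(K)$. Fubini's theorem and our assumption on $\mathbf P$ show that

$$\mathbf P(E)=0\iff\Pi_0(E-g)=0\ \text{ for }\mathbf P\text{-almost every }g.\tag{9}$$

The sets $E$ used below are projections of Borel sets, and hence universally measurable.

PROPOSITION 2. *For $\mathbf P$-almost every $g$ and every finite $A$, all nonnegative multipliers satisfying* (7) *have $s>0$.*

PROOF. Suppose that $s=0$. Then $g-\sum c_Q\log|Q|$ attains its minimum $\mu$-almost everywhere, and hence at infinitely many points. Put $n=\#A+2$. There are disjoint closed intervals $I_1,\dots,I_n\subset K$ with rational endpoints, free of zeros of members of $A$, each containing a minimum point.

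Fix $A$ and the intervals. Choose smooth functions $\chi_i$ equal to $1$ on $I_i$ and to $0$ on the other intervals. For any $g$, the function $g+\sum t_i\chi_i$ can have the above property only if

$$t_i=\lambda-\min_{I_i}\Bigl(g-\sum c_Q\log|Q|\Bigr)\qquad(i=1,\dots,n)$$

for some $(\lambda,c)\in\mathbb R^{n-1}$. These $t$ form a Lipschitz image of $\mathbb R^{n-1}$, which is null in $\mathbb R^n$. Apply (9) with Gaussian $t$, and take a countable union. ∎

## §5. Polynomials of large degree

DEFINITION 2. Let $J\subset K$ be an interval and $\Lambda$ a positive integer. A measure $\mu\in\mathcal P$ is *$(J,\Lambda)$-regular* if it has zero energy, satisfies (2), and $\mu\ge L_J/\Lambda$.

If such a measure exists, then $|J|\ge e^{-2\Lambda}\Lambda^{-2}$. For large $N\ge\Lambda^{20}$ we shall always take

$$\eta=\tfrac14e^{-2\Lambda}N^{-20}.\tag{10}$$

Then (4) holds. By (3), a regular measure with $m_Q(\mu)\le0$ satisfies $m_Q^\eta(\mu)\le N^{-10}$.

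We construct a random perturbation on $J$. Suppose that at most $\Lambda$ homogeneous linear conditions on charges are prescribed. Fix a nonzero neutral charge with smooth density supported in $(-1,1)$. Divide $J$ into $j^3+\Lambda$ equal intervals, and transplant this charge to each of them by an affine map. In the span of these copies, choose a subspace $X_j$ of dimension $j^3$ on which the prescribed conditions hold.

Apply (1) to the transplants of a fixed test function supported in the unit disc. This shows that the coefficients of $\sigma\in X_j$ are at most $C\|\sigma\|$ in absolute value. Hence $|\sigma|\le C(j^3+\Lambda)\|\sigma\|L_J$.

Put $R_j=2^{-j/4}$. Call $j$ *admissible* if $2^j\ge\Lambda^{20}$ and $j$ exceeds a suitable absolute constant. For admissible $j$,

$$|\sigma|\le2^{-j/6}L_J\le L_J/(2\Lambda)\qquad(\sigma\in X_j,\ \|\sigma\|\le6R_j).\tag{11}$$

Let $B_j$ be the ball of radius $R_j$ in $X_j$, and let the $\xi_j$ be independent and uniformly distributed in $B_j$. Each derivative of the density of $\xi_j$ is bounded by $R_j$ times a polynomial in $j$. Therefore $\tau=\sum_j\xi_j$, summed over any set of admissible $j$, has a smooth density, and $U^\tau\in C^\infty(K)$.

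LEMMA 7. *Let $j$ be admissible, $\xi^0\in X_j$ and $B'\subset B_j$. Let $\mu_\xi$ $(\xi\in B')$ be a measurable family of $(J,\Lambda)$-regular measures of the form*

$$\mu_\xi=\nu_b+q_b(\xi^0+\xi),\qquad b=\|\xi^0+\xi\|,$$

*where $\nu_b\perp X_j$ and $q_b\in[1/2,2]$ depend only on $b$. Let $B''$ be the set of $\xi\in B'$ such that $m_Q(\mu_\xi)\le0$ for some $Q\in\mathcal Q$ with $2^{j-1}<\deg Q\le2^j$. Then $\operatorname{vol}B''\le2^{-j}\operatorname{vol}B_j$.*

PROOF. Put $N=2^j$ and $k=j^3$. The points with $b<R_j/2$ occupy a fraction at most $2^{-k}$ of $B_j$.

Fix a value $b\ge R_j/2$ which occurs on $B'$. Consider the sphere $\Sigma$ with centre $\nu_b$ and radius $q_bb\ge R_j/4$. Let $\mathcal Q'$ consist of the polynomials responsible for the points of $B''$ with this value of $b$. For $Q\in\mathcal Q'$, Lemma 1 shows that

$$\|\Pi u_Q\|^2\le2N^{-10}+2\log(1/\eta)/N\le N^{-0.9}\quad\text{on }C_Q .$$

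So $C_Q$ has diameter at most $2N^{-0.45}$, which is much smaller than $R_j/k$. It follows that $\cos\theta_Q\ge1/2$. It also follows that the doubled cap lies in the part $\Sigma'$ of $\Sigma$ corresponding to $\|\xi\|\le(1+1/k)R_j$. By (11), every element of $\Sigma'$ is at least $L_J/N$ on $J$.

Apply Proposition 1 with $\kappa=1/2$, and integrate over $b$. We obtain

$$\frac{\operatorname{vol}B''}{\operatorname{vol}B_j}\le2^{-j^3}+e\,2^{20j}\exp(-c_1j^2/4)\le2^{-j}.\qquad∎$$

We can now answer question (i).

THEOREM 1. *For $\mathbf P$-almost every $g\in C^2(K)$ and every finite $A\subset\mathcal Q$, problem* (II) *has a unique optimal measure $\mu$. It has zero energy, and $m_Q(\mu)>0$ for all but finitely many $Q\in\mathcal Q$.*

PROOF. Fix $A$. By Proposition 2, almost every $g$ has a certified solution $(\mu,s,c)$. By Lemma 5, $\mu$ is $(J,\Lambda)$-regular for some $J$ with rational endpoints and some $\Lambda\ge\#A$. Also $s_0/2\le s\le2s_0$ for some rational $s_0$.

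Fix $J,\Lambda,s_0$, and let $\mathcal G$ be the set of $g$ having a certified solution with these properties. It suffices to treat $\mathcal G$. Construct $\tau$ from all admissible $j$, with the conditions $\langle\log|Q|,\sigma\rangle=0$ for $Q\in A$.

Let $g\in C^2(K)$ be arbitrary. Fix all terms of $\tau$ except $\xi_j=\xi$, and write $g_\xi=g+s_0U^\tau$. There is $\xi^0\in X_j$, independent of $\xi$, such that

$$\langle g_\xi,\sigma\rangle=-s_0(\xi^0+\xi,\sigma)\qquad(\sigma\in X_j).$$

Suppose that $g_\xi\in\mathcal G$, with certified solution $(\mu,s,c)$, and put $q=s_0/s$. Lemma 6(b) gives $\Pi\mu=q(\xi^0+\xi)$.

Let $\xi'\in B_j$ satisfy $\|\xi^0+\xi'\|=\|\xi^0+\xi\|$. Then $\mu+q(\xi'-\xi)$ has zero energy, and it is nonnegative by (11). By Lemma 6, it is the unique optimal measure for $g_{\xi'}$. Thus the optimal measures on $B'=\{\xi\in B_j;\ g_\xi\in\mathcal G\}$ have the form required in Lemma 7.

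By the Borel–Cantelli lemma, the following holds for almost every $\tau$. If $g+s_0U^\tau\in\mathcal G$, then the polynomials with $m_Q\le0$ at its optimal measure have bounded degree. By (N) they are finite in number. Now apply (9) to the law of $s_0U^\tau$. ∎

## §6. A measure with a uniform margin

Theorem 1 does not give $M=M_A$, because adding the violated conditions to $A$ changes the optimal measure. To prove (B), we need a sphere on which the polynomials of small degree can be controlled as well.

In this section and the next, a polynomial $g_0$ and a number $\varepsilon>0$ are fixed. Constants may depend on $K$, $g_0$ and $\varepsilon$.

LEMMA 8. *There are a finite set $A\subset\mathcal Q$, a measure $\mu_0\in S_A$ with $h_0:=-(\mu_0,\mu_0)>0$, and numbers $c_Q\ge0$ $(Q\in A)$ with the following properties.*

(a) *Lemma 5 applies to $\mu_0$, with $g=g_0$ and $s=\varepsilon/h_0$.*

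(b) *We have $c_Qm_Q(\mu_0)=0$ for $Q\in A$, and $m_Q(\mu_0)\ge h_0/3$ for $Q\notin A$.*

PROOF. For any finite $A$, let $\mu_0$ minimize $\langle g_0,\mu\rangle-\frac\varepsilon2\log(-(\mu,\mu))$ on $S_A$. Comparison with $\omega$ gives

$$\gamma\exp(-4\max|g_0|/\varepsilon)\le h_0\le\gamma .$$

By the first variation and convexity, $\mu_0$ also minimizes $\langle g_0,\mu\rangle+\frac s2(\mu,\mu)$ under the conditions $m_Q(\mu)\ge0$ for $Q\in A$. Let $c_Q$ be the multipliers of this problem. Then (a) and the first part of (b) hold. Another comparison with $\omega$ gives $\gamma\sum c_Q\deg Q\le2\max|g_0|$.

By Lemma 5(b), $\mu_0$ therefore satisfies (2) with a constant independent of $A$. By Lemma 2 and (N), all $Q$ with $m_Q(\mu_0)<h_0/3$ lie in a finite set independent of $A$. Take this set as $A$. ∎

We keep $A,\mu_0,h_0,s,c$ from now on. Fix a smooth probability density which is positive on $(-1,1)$ and zero elsewhere. Let $\beta_{y,r}$ be the corresponding measure, transplanted to $[y-r,y+r]$.

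We shall concentrate $\mu_0$ on $k$ exponentially short intervals. This provides many directions in which the energy can change while the measure stays nonnegative. The intervals are chosen in stages, in the manner of Schmidt's games [12]. The symbol $o(1)$ refers to $k\to\infty$.

PROPOSITION 3. *For every large $k$ there are $t\in[h_0/2,h_0]$ and a measure*

$$\nu=\sum_{l=1}^kw_l\,\beta_{y_l,r}\in\mathcal P,\qquad r=k^{-3}e^{-tk},\qquad w_l=\frac{1+o(1)}k,$$

*with the following properties, where $R^2=-(\nu,\nu)$.*

(a) *The $y_l$ lie within $2k^{-3}$ of $\operatorname{supp}\mu_0$. Their distances from each other and from the endpoints of $K$ are at least $C^{-1}k^{-2}$.*

(b) *We have $\frac12k^{-1/20}\le R^2\le2k^{-1/20}$, and $-h_0-o(1)\le U^\nu-U^{\mu_0}\le o(1)$ on $\mathbb C$.*

(c) *For $Q\in A$ we have $m_Q(\nu)=m_Q(\mu_0)$, and $Q$ has no zero on $\operatorname{supp}\nu$.*

(d) *For $Q\notin A$ we have $m_Q(\nu)\ge R^2/7$. If also $\deg Q\le k^{1/3}$, then $m_Q(\nu)\ge h_0/4$.*

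PROOF. Choose $x_l\in\operatorname{supp}\mu_0$ with $\mu_0([a_0,x_l])=(l-\frac12)/k$. By (2), these points are separated as in (a). For $Y=\{y_l\}$ with $|y_l-x_l|\le2k^{-3}$, and for $0\le t\le h_0$, put $r=k^{-3}e^{-tk}$ and

$$\nu_{Y,t}=\frac1k\sum_l\beta_{y_l,r},\qquad D(z)=\frac1k\log^+\frac{k^{-3}}{\max\{\operatorname{dist}(z,Y),r\}} .$$

Then $0\le D\le t$, and $D=t$ on the support of $\nu_{Y,t}$.

The distribution functions of $\nu_{Y,t}$ and $\mu_0$ differ by $O(1/k)$. The function $y\mapsto\log\max\{|z-y|,k^{-3}\}$ has variation $O(\log k)$ on $K$, uniformly in $z$. Removing the truncation changes its integral by $O(k^{-3/2})$ for $\mu_0$, and by $-D(z)+O(1/k)$ for $\nu_{Y,t}$. Since also $\langle D,\mu_0\rangle=O(k^{-3/2})$, we obtain

$$U^{\nu_{Y,t}}=U^{\mu_0}-D+O\Bigl(\frac{\log k}k\Bigr),\qquad-(\nu_{Y,t},\nu_{Y,t})=h_0-t+O\Bigl(\frac{\log k}k\Bigr).\tag{12}$$

In particular, these potentials are uniformly bounded below. Hence every neutral charge $\sigma$ satisfies

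$$|\sigma|\le\delta\,\nu_{Y,t}\ \Longrightarrow\ |U^\sigma|\le C\delta\ \text{ on }\mathbb C.\tag{13}$$

Put $h_i=(5/6)^ih_0$, $t_i=h_0-h_i$ and $r_i=k^{-3}e^{-t_ik}$. Starting from $Y_0=\{x_l\}$, we define sets $Y_i$ until $h_i\le k^{-1/20}$ for the first time. This takes $O(\log k)$ steps. Let $D_i$ be the function belonging to $(Y_i,t_i)$, and put

$$e_i(Q)=m_Q(\mu_0)-\langle D_i,\delta_Q\rangle=m_Q(\nu_{Y_i,t_i})+O(k^{-1}\log k).$$

Given $Y_i$, let $Z_i$ be the set of zeros of the following members of $\mathcal Q$:

1. those in $A$;
2. those with $\deg Q\le k^{1/3}$ and $m_Q(\mu_0)\le2h_0$;
3. those with $e_i(Q)<h_i/3$.

By (N), the second group has at most $\exp(Ck^{2/3})$ zeros. The measure $\nu_{Y_i,t_i}$ satisfies (2) with $\Lambda=O(k)$. So, by (12) and Lemma 2, the third group has at most $k^2$ zeros. We can therefore move each point of $Y_i$ by at most $r_i$ to a point at distance at least $r_i\exp(-k^{3/4})$ from $Z_i$. This defines $Y_{i+1}$. The total displacement over all steps is at most $2k^{-3}$.

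If $\operatorname{dist}(z,Y_i)\ge2r_i$, then $D_{i+1}(z)\le D_i(z)+1/k$. Otherwise $D_i(z)\ge t_i-1/k$. Consequently

$$D_{i+1}\le D_i+h_i/6+1/k\ \text{ on }\mathbb C,\qquad D_{i+1}\le D_i+2k^{-1/4}\ \text{ on }Z_i .$$

We claim that $e_i(Q)\ge h_i/6-2ik^{-1/4}$ for $Q\notin A$. For $i=0$ this follows from Lemma 8, since $D_0=0$. For the induction step, use the first inequality above if $e_i(Q)\ge h_i/3$, and the second otherwise.

Let $(Y,t)$ belong to the last step. At the zeros of the first two groups we have $D=O(k^{-1/5})$. Hence $\nu_{Y,t}$ satisfies (a), (b), (d) and the second part of (c), with room for errors of order $k^{-1/5}$. Moreover $m_Q(\nu_{Y,t})=m_Q(\mu_0)+O(k^{-1/5})$ for $Q\in A$.

It remains to make these last relations exact. The functions $1$ and $\log|Q|$ $(Q\in A)$ are linearly independent on every interval, and $\mu_0$ has a continuous density. So there are $\#A+1$ disjoint closed intervals, free of zeros of members of $A$, such that the matrix of integrals of these functions against the restrictions of $\mu_0$ is invertible. This is Ohtsuka's independence condition [8], [16, §8].

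The parts of $\nu_{Y,t}$ formed by the terms with $x_l$ in these intervals converge weakly to those restrictions. Multiplying them by suitable factors $1+O(k^{-1/5})$, we achieve (c) and keep the total mass equal to one. By (13), the potential and the energy change by $O(k^{-1/5})$. ∎

## §7. Exact reduction

We now answer question (ii) on a set of positive measure.

THEOREM 2. *Let $\mathcal U$ be a nonempty open subset of $C(K)$. Then there is a finite set $A\subset\mathcal Q$ such that the following set $E$ has positive $\mathbf P$-measure. It consists of those $g\in\mathcal U\cap C^2(K)$ which have a certified solution $(\mu,s,c)$ for $A$ with*

$$m_Q(\mu)>0\quad\text{for every }Q\in\mathcal Q\setminus A .$$

PROOF. Choose $g_0$ and $\varepsilon$ so that $\mathcal U$ contains every $g$ with $\max|g-g_0|<4\varepsilon$. We use the notation of §6, with $k$ large.

*Step 1. Perturbation of the masses.* Let $X$ be the space of neutral charges

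$$\sigma=\sum_{l=2}^k\sigma_l\,\beta_{y_l,r/2}$$

which satisfy $(\sigma,\nu)=0$ and $\langle\log|Q|,\sigma\rangle=0$ for $Q\in A$. Then $\dim X\ge k/2$. The interval $J=[y_1-r/2,y_1+r/2]$ is reserved for the perturbation of §5.

Apply (1) to the function equal to $\sigma_lD/t$ on $B(y_l,k^{-3})$ for $l\ge2$, and to zero elsewhere. This gives $\|\sigma\|^2\ge tk\sum\sigma_l^2$.

Call a unit vector $v\in X$ *flat* if $|v_l|\le k^{-0.99}$ for all $l$. By concentration on the sphere, a uniformly distributed unit vector fails to be flat with probability at most $2k\exp(-tk^{0.02}/4)=o(1)$. By (13) and Proposition 3(b), for flat $v$ and $0\le\rho\le4R$,

$$|\rho v|\le o(1)\,\nu,\qquad U^{\rho v}=o(1)\ \text{ uniformly on }\mathbb C.\tag{14}$$

Fix a flat vector $v^*$, and put $\xi^*=Rv^*$ and $\mu_1=\nu+\xi^*$. Then $\mu_1\in S_A$, $(\mu_1,\mu_1)=0$ and $\operatorname{supp}\mu_1=\operatorname{supp}\nu$.

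*Step 2. A smooth function for which $\mu_1$ is optimal.* Let $\lambda$ be the constant in (6) for $\mu_0$, and put

$$V_1=\lambda+sU^{\mu_1}+\sum_{Q\in A}c_Q\log|Q| .$$

Recall that $sh_0=\varepsilon$. By Proposition 3(a), (b) and (14), we have $V_1<g_0+\varepsilon$ on $K$, and $V_1>g_0-2\varepsilon$ near $\operatorname{supp}\nu$.

Choose a smooth function $\chi$ with $0\le\chi\le1$, equal to $1$ exactly on $\operatorname{supp}\nu$, and supported in a small neighbourhood of it. Put

$$g_1=\chi V_1+(1-\chi)(g_0+\varepsilon).$$

Then $g_1$ is smooth and $|g_1-g_0|\le2\varepsilon$. Also $g_1\ge V_1$, with equality exactly on $\operatorname{supp}\nu$. Hence $(\mu_1,s,c)$ is a certified solution for $g_1$.

*Step 3. Stability.* Let $g\to g_1$ in $C^2(K)$. Let $\mu_g$ be optimal for (II), with multipliers $(s_g,c_g)$. By Lemma 6(a), $\mu_g\to\mu_1$ weakly. By (8) the multipliers are bounded, and every limit $(s',c')$ satisfies (7) for $g_1$. Therefore

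$$(s-s')U^{\mu_1}+\sum_{Q\in A}(c_Q-c'_Q)\log|Q|$$

is constant on $\operatorname{supp}\nu$. Integrating against $\xi^*$ gives $(s-s')R^2=0$. Linear independence then gives $c=c'$. So $(s_g,c_g)\to(s,c)$, and $(\mu_g,s_g,c_g)$ is a certified solution for $g$ near $g_1$.

By (6) and upper semicontinuity, every limit point $x$ of the supports of the $\mu_g$ satisfies $g_1(x)\le V_1(x)$, and hence lies in $\operatorname{supp}\nu$. This set avoids the zeros of members of $A$ and the endpoints of $K$. Using a fixed cutoff, we may thus choose the functions $F$ of Lemma 5(c) to converge in $C^1$. It follows that the density of $\mu_g$ converges uniformly to that of $\mu_1$.

Define $\zeta(g)\in X$ by $\langle g,\sigma\rangle=-s(\zeta(g),\sigma)$ for $\sigma\in X$, and put $q_g=s/s_g$. By Lemma 6(b),

$$\mu_g=\nu_g+q_g\zeta(g),\qquad\nu_g\perp X .$$

As $g\to g_1$, we have $q_g\to1$ and $\zeta(g)\to\xi^*$, and the density of $\nu_g$ tends uniformly to that of $\nu$.

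Choose a neighbourhood $O$ of $g_1$ in $C^2(K)$ and a number $x_0>0$, both depending on $k$. We take them so small that all these differences, and also $\max|g-g_1|$, are at most $k^{-3}$ for every function

$$g^x=g+xsU^{\xi^*}\qquad(g\in O,\ |x|\le x_0).$$

Note that $\zeta(g^x)=\zeta(g)+x\xi^*$.

*Step 4. A random function.* Take an integer $\Lambda=C_1k$ with $C_1$ large, and let $N$ be the least power of two with $N\ge\Lambda^{20}$. Construct $\tau=\sum_{2^j>N}\xi_j$ on $J$ as in §5, with the conditions

$$\sigma\perp X,\qquad\langle\log|Q|,\sigma\rangle=0\quad(Q\in A).$$

By (11), $|\tau|\le Ck^{-3}L_J$. Hence $U^\tau=O(k^{-2})$, by (13).

Fix $g\in O$. Let $x$ be uniform in $[-x_0,x_0]$, let $v$ be a uniform unit vector of $X$, and let $x,v,\tau$ be independent. Write $q=q_{g^x}$. Define $\rho>0$, $\hat\mu$ and $\hat g$ by

$$\rho^2=\|\zeta(g)+x\xi^*\|^2+\frac2s\langle g,\tau\rangle-\|\tau\|^2,\tag{15}$$

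$$\hat\mu=\nu_{g^x}+q(\rho v+\tau),\qquad\hat g=g+sU^{\rho v+\tau-\zeta(g)} .$$

Since $\tau\perp X$, Lemma 6(b) gives $(\nu_{g^x},\tau)=-q\langle g,\tau\rangle/s$. Thus $\rho=(1+o(1))R$, and (15) says exactly that $\hat\mu$ has zero energy.

Suppose that $v$ is flat. By (14) and the choice of $O$, the charge $\hat\mu$ is nonnegative and $(J,\Lambda)$-regular, and $\hat g\in\mathcal U$. Moreover

$$\hat g=g^x+s_{g^x}U^{\hat\mu-\mu_{g^x}} .$$

By Lemma 6(b), $\hat\mu$ gives a certified solution for $\hat g$.

*Step 5. The conditions with $Q\notin A$.* We distinguish three ranges of the degree.

If $\deg Q\le k^{1/3}$ and $v$ is flat, then $m_Q(\hat\mu)\ge h_0/4-o(1)>0$, by Proposition 3(d) and (14).

Next let $k^{1/3}<\deg Q\le N$. Given $x$ and $\tau$, the charge $\hat\mu$ is uniformly distributed on the sphere $\Sigma$ with centre $\nu'=\nu_{g^x}+q\tau\perp X$ and radius $q\rho$. Take $\eta$ as in (10), so that $\log(1/\eta)=O(k)$.

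We have $U^{\nu'}-U^\nu=O(k^{-2})$. So Proposition 3(d) gives $m:=m_Q^\eta(\nu')\ge R^2/8$. Lemma 1, applied to $\nu'$, gives $\|a_Q\|^2\le2m+Ck^{2/3}$. Hence every nonempty cap $C_Q$ satisfies

$$\cos\theta_Q=\frac{m-N^{-10}}{q\rho\,\|a_Q\|}\ge\kappa:=C^{-1}Rk^{-1/3}.$$

All elements of $\Sigma$ agree with $\nu'$ on $J$. So Proposition 1 applies with $\Sigma'=\Sigma$. Since $\kappa^2\dim X\ge C^{-1}k^{1/3-1/20}$ and $\log N=O(\log k)$, the caps have total probability $o(1)$. Outside them, $m_Q(\hat\mu)>0$ whenever $v$ is flat.

Finally let $2^j>N$. Fix $x$, a flat $v$, and all terms of $\tau$ except $\xi_j$. Let $\xi^0$ be the projection of $\nu_{g^x}/q+\tau-\xi_j$ on $X_j$. The relation

$$\rho^2=-(\nu_{g^x}/q+\tau,\ \nu_{g^x}/q+\tau)$$

shows that $\rho$ depends on $\xi_j$ only through $\|\xi^0+\xi_j\|$. As $v\perp X_j$, the family $\hat\mu$ has the form required in Lemma 7. Summing over $j$, we find that polynomials of degree greater than $N$ cause failure with probability at most $1/N$.

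Thus $\hat g\in E$ with probability $1-o(1)$, uniformly in $g\in O$. We fix $k$ so that this probability is positive.

*Step 6. Passage to $\mathbf P$.* Let $\Pi_0$ be the law of $sU^{\xi+\tau}$, where $\xi$ is a standard Gaussian vector in $X$ independent of $\tau$. This law does not depend on $g$.

For fixed $\tau$, the right side of (15) has positive derivative in $x$. So $\rho v-\zeta(g)$ has an absolutely continuous distribution in $X$. The law of $\hat g-g$ is therefore absolutely continuous with respect to $\Pi_0$. By Step 5, $\Pi_0(E-g)>0$ for every $g\in O$.

Countably many translates of $O$ by smooth functions cover $C^2(K)$, so $\mathbf P(O)>0$. By (9), $\mathbf P(E)>0$. ∎

COROLLARY. *Let $g\in E$, with certified solution $(\mu,s,c)$.*

(a) *We have $M(g)=M_A(g)$, and $\mu$ is the unique optimal measure for* (I).

(b) *The measure $\mu$ solves a conditional Gauss variational problem. It minimizes $(\mu',\mu')+(2/s)\langle g,\mu'\rangle$ among nonnegative measures $\mu'$ on $K$ which satisfy the finitely many conditions*

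$$\langle1,\mu'\rangle=1,\qquad\langle\log|Q|,\mu'\rangle=0\quad(Q\in A,\ c_Q>0).$$

(c) *If an algebraic integer $\alpha$ has all its conjugates in $K$ and its minimal polynomial is not in $A$, then $\bar g(\alpha)>M(g)$.*

PROOF. Since $\mu\in S\subset S_A$, (a) follows from Lemma 6(a). Part (b) follows from (6) and the convexity of the energy. For (c), let $P$ be the minimal polynomial of $\alpha$, and average (6) over its zeros. This gives

$$\bar g(\alpha)\ge M(g)+s\,m_P(\mu)+\sum_{Q\in A}c_Q\frac{\log|\operatorname{Res}(P,Q)|}{\deg P}>M(g).\qquad∎$$

REMARK 1. The energy condition cannot be dropped. Suppose that the linear program with only the conditions $m_Q(\mu)\ge0$ $(Q\in A)$ had the value $M(g)$. Its multipliers would then satisfy (7) with $s=0$. By Proposition 2, for almost every $g$ this happens for no finite $A$.

REMARK 2. We do not know whether $M(g)=M_A(g)$ holds with some finite $A$ for almost every $g$. The bound in Lemma 7 applies only beyond a degree which depends on $A$ and on the optimal measure. It therefore does not exclude an infinite sequence of corrections.
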